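# When Does Flow Matching Define a Transport Map? A Sharp Threshold at Half a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching moves a source distribution to a target by solving an ordinary differential equation (ODE). For non-Gaussian sources, this ODE is known to define a transport map only under convexity or differentiability conditions. We determine the Sobolev regularity that is needed for the standard, independent coupling. Suppose that the source and target densities have $a\ge0$ and $b\ge0$ derivatives in polynomially weighted $L^2$. If $a+b\ge1/2$, the ODE has exactly one flow with the prescribed marginals, and this flow is deterministic and invertible. Neither positivity nor convexity is required. If $a+b<1/2$, the conclusion fails in every dimension $d\ge2$. We construct strictly positive, rapidly decaying $C^\infty$ densities with these global Sobolev and Hölder exponents for which no measurable choice of ODE solutions carries the source to the target. The same threshold governs the consistency of plug-in estimators of the map.

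## 1 Introduction

Many learning tasks require a map that turns samples of a distribution $\mu$ into samples of another distribution $\nu$. In generative modeling, $\mu$ is usually Gaussian. In unpaired translation and domain adaptation, both distributions come from data, and their densities may have jumps, holes and irregular supports.

Flow matching, or rectified flow, is a standard way to build such a map (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023). It joins independent samples of $\mu$ and $\nu$ by segments, averages their velocities, and integrates the resulting vector field. Its justification assumes that this ODE is well posed.

Mena et al. (2025) point out that the assumption has not been verified for general distributions. They prove it for regular densities under convexity conditions, and note that non-convex supports would require different arguments. For optimal transport, the corresponding question has a classical answer: a map exists as soon as $\mu$ has a density (Brenier, 1991). We ask what flow matching needs.

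**Our contribution.** We show that the two densities must have half a derivative between them.

1. **Well-posedness.** If their Sobolev exponents satisfy $a+b\ge1/2$, flow matching defines a unique invertible transport map (Theorem 1). The critical line and both of its endpoints are included. Neither density needs to have a score.
2. **Failure below the threshold.** Whenever $a+b<1/2$ and $d\ge2$, there are positive densities for which the velocity is continuous, yet no deterministic sampler that follows it has output law $\nu$ (Theorem 2).
3. **Plug-in estimation.** At or above the threshold, consistent density estimates give consistent estimates of the map. For the pairs of Theorem 2, the estimated maps have no convergent subsequence (Corollary 2).

**Notation.** $H^a$ is the $L^2$ Sobolev space on $\mathbb R^d$. For $0\le a<1$, $C^a$ is the space of bounded continuous functions that are globally $a$-Hölder. We write $\hat f$ for the Fourier transform, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $T_\#\mu$ for a push-forward. The letter $\gamma$ denotes a multi-index. Positive constants $c,C$ may change from line to line.

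## 2 Flow Matching

Let $X_0\sim\mu$ and $X_1\sim\nu$ be independent, with densities $f$ and $g$ and finite second moments.

**Velocity field.** Let $\mu_t$ be the law of $X_t=(1-t)X_0+tX_1$, and put
$$v_t(x)=\mathbb E[X_1-X_0\mid X_t=x].$$
The pair $(\mu_t,v_t)$ solves the continuity equation, and $\int|v_t|^2d\mu_t\le\mathbb E|X_1-X_0|^2$. The sampler integrates
$$\dot Y_t=v_t(Y_t),\qquad t\in[0,1].\tag{1}$$

**Realizations.** A *realization* is a random absolutely continuous path $Y$ that solves (1) for almost every $t$ and satisfies $Y_t\sim\mu_t$ for every $t$. This notion does not depend on the version of the conditional expectation. Realizations always exist, by the superposition principle recalled in Appendix A. Their endpoint laws are the weak rectified couplings of Chambolle and Hertrich (2026).

We call flow matching *well posed* for $(f,g)$ if all realizations have the same law and $Y$ is almost surely a Borel function of $Y_0$. In that case $Y_1=T(Y_0)$ for a map $T$ with $T_\#\mu=\nu$, the *flow matching map*. If (1) has a unique solution from $\mu$-almost every point, then $T$ is the usual rectified flow map.

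## 3 Main Results

We measure regularity by two exponents $a,b\ge0$.

**H$(a,b)$.** For every $|\gamma|\le d+2$, we have $x^\gamma f\in H^a$ and $y^\gamma g\in H^b$.

This implies finite second moments. For compactly supported densities, it says only that $f\in H^a$ and $g\in H^b$.

### 3.1 At and above the threshold

**Theorem 1.** *Let $d\ge1$ and assume H$(a,b)$ with $a+b\ge1/2$. Then flow matching is well posed. Moreover, there is a Borel map $T^-$ with $T^-\circ T=\mathrm{Id}$ $\mu$-almost everywhere and $T\circ T^-=\mathrm{Id}$ $\nu$-almost everywhere.*

The densities may vanish or be unbounded. For example, let $A$ be a bounded measurable set whose boundary has upper box dimension $D<d$. Then $\|\mathbf 1_A(\cdot+h)-\mathbf 1_A\|_2^2\le C_\varepsilon|h|^{d-D-\varepsilon}$, so $\mathbf 1_A\in H^a$ whenever $2a<d-D$. Theorem 1 therefore covers the uniform laws on two such sets when $D_0+D_1<2d-1$. This includes any two bounded Lipschitz domains, and also two von Koch snowflakes.

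### 3.2 Below the threshold

**Theorem 2.** *Let $d\ge2$ and $a,b\ge0$ with $a+b<1/2$. There are strictly positive $C^\infty$ probability densities $f,g$ on $\mathbb R^d$ with the following properties.*

1. *For every $\gamma$, we have $x^\gamma f\in H^a\cap C^a$ and $y^\gamma g\in H^b\cap C^b$.*
2. *The velocity $v$ is continuous on $[0,1]\times\mathbb R^d$. It is Lipschitz in space on every compact set that avoids $t=1/2$.*
3. *If $Y$ is any random solution of (1) with $Y_1\sim\nu$, then $Y_1$ is not almost surely a Borel function of $Y_0$.*

Part 3 assumes nothing about the intermediate marginals. However one measurably chooses a solution of (1) from each starting point, the output law differs from $\nu$. Since $v$ is continuous, the failure is not caused by an ambiguity on null sets.

**Corollary 1.** *Let $d\ge2$ and $a,b\ge0$. Flow matching is well posed for every pair satisfying H$(a,b)$ if and only if $a+b\ge1/2$.*

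### 3.3 Plug-in estimation

A plug-in estimator runs flow matching between estimates of $f$ and $g$, such as Gaussian kernel density estimates.

**Corollary 2.** *Let $(f_k,g_k)$ be pairs of densities for which flow matching is well posed, with maps $T_k$. Suppose that*
$$\int\langle x\rangle^2\big(|f_k-f|+|g_k-g|\big)\,dx\to0.$$
*Under the assumptions of Theorem 1, $T_k\to T$ in $\mu$-probability. If $(f,g)$ is a pair from Theorem 2, no subsequence of $(T_k)$ converges in $\mu$-probability.*

## 4 Related works and comparison with existing literature

**Sufficient conditions.** Liu (2022) assumes that (1) has unique solutions. The closest work is that of Mena et al. (2025). They prove uniqueness for regular log-concave densities, and for regular densities on a compact convex set. They also obtain estimation rates. Theorem 1 removes convexity and lowers the regularity to the optimal exponent. Its uniqueness is among flows with the prescribed marginals, which is weaker than uniqueness of individual ODE solutions. Corollary 2 shows that it nevertheless identifies the limit of the smooth approximations.

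Hertrich et al. (2025, Theorem 14) state that a smooth positive conditional density of $X_0$ given $X_1$ yields a uniquely solvable ODE. Theorem 2 shows that "smooth" cannot be read there as merely $C^\infty$. Some global control of the derivatives is needed.

Cont (2026) applies DiPerna–Lions theory to the probability flow ODE of a diffusion, assuming Sobolev or bounded-variation scores. Our assumptions concern only the two endpoint densities.

**Counterexamples.** Hertrich et al. (2025) show that the coupling $X_1=-X_0$ is not rectifiable. Chambolle and Hertrich (2026) note that even the independent coupling can fail without regularity assumptions. An atomic source with an atomless target is an immediate example. To our knowledge, no counterexample was known for two independent absolutely continuous laws.

For general divergence-free fields, non-uniqueness and branching were shown by Depauw (2003), Pappalettera (2023) and Pitcho (2024). Alternating shears are a standard mechanism in this area; see Elgindi and Liss (2024). In those works the field can be designed freely. Here the whole space-time field must be generated by two probability densities, and the cost of generating it determines the threshold.

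**Techniques.** Lemma 1 is a velocity averaging estimate in the sense of Golse et al. (1988). For Brownian interpolants, Gentiloni Silveri et al. (2026) bound integrated derivatives of the drift by moving a derivative onto the endpoint law. Lemma 1 divides such a derivative among the two endpoints and the time average. Lemma 2 combines the renormalization of DiPerna and Lions (1989), its use on a density–flux pair by Ambrosio et al. (2004), and the link between uniqueness and determinism in Ambrosio (2004). The case $a=0$ uses the logarithmic estimate of Crippa and De Lellis (2008). The interaction of two oscillations in Theorem 2 is related to the plasma echo of Gould et al. (1967).

## 5 Methodology

**Well-posedness.** After a change of variables, the interpolant becomes $X_0+sX_1$, whose density has Fourier transform $\hat f(\xi)\hat g(s\xi)$. The two factors supply $a+b$ derivatives, and integration in $s$ supplies another half. When $a+b\ge1/2$, the density and its flux therefore have one weak derivative. We work with this pair rather than with its quotient $v$, so no lower bound on the density is needed.

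**Counterexample.** We first build smooth densities whose flow near the origin is an exact dilation. We then add oscillations of frequency $\lambda$ and amplitudes about $\lambda^{-a}$ and $\lambda^{-b}$. Their phases are curved so that their interference pattern moves with the dilation. The pattern acts as a shear with displacement about $\lambda^{-a-b-1/2}$ and gradient about $\lambda^{1/2-a-b}$. Below the threshold this gradient is large. Infinitely many shears, in alternating directions, accumulate at $t=1/2$ from the right and force the trajectories to branch there.

## 6 Conclusion

Half a derivative, shared in any way between source and target, is the Sobolev threshold for flow matching to define a transport map. Our counterexamples have unbounded support, and we have not shown that they can be made compactly supported. We also leave open the rates in Corollary 2 and the uniqueness of individual ODE solutions above the threshold.

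## A Preliminaries

### A.1 Results from the literature

**(T1) Superposition** (Ambrosio et al., 2008, Theorem 8.2.1). Let $(\mu_t)$ be a weakly continuous curve of probability measures solving $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, with $\int_0^1\!\int|v_t|^2d\mu_t\,dt<\infty$. Then some random solution of $\dot Y_t=v_t(Y_t)$ has marginals $\mu_t$.

**(T2) Renormalization** (DiPerna and Lions, 1989, Section II). On an open subset of $\mathbb R^m$, let $B\in W^{1,1}_{\rm loc}$ be a divergence-free vector field. If $u$ is bounded and $\operatorname{div}(uB)=0$, then $\operatorname{div}(u^2B)=0$.

**(T3) Maximal inequality** (see Crippa and De Lellis, 2008, Appendix A). For $F\in H^1$ there is $\mathcal M\ge0$ with $\|\mathcal M\|_2\le C_d\|\nabla F\|_2$ such that, for $z,z'$ outside a null set,
$$|F(z)-F(z')|\le|z-z'|\,(\mathcal M(z)+\mathcal M(z')).$$
One can take a multiple of the maximal function of $|\nabla F|$.

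**(T4) Stationary phase** (Hörmander, 1990, Theorems 7.7.1 and 7.7.5). Let $\Psi$ be real and smooth on a compact interval, and let $\zeta$ be smooth and supported in that interval. If $|\Psi'|\ge c$, then $\int e^{i\lambda\Psi}\zeta=O(\lambda^{-2})$. If $\Psi''\le-c$ and $\Psi'(y_*)=0$ at an interior point, then
$$\int e^{i\lambda\Psi}\zeta=\Big(\frac{2\pi}{\lambda|\Psi''(y_*)|}\Big)^{1/2}e^{i\lambda\Psi(y_*)-i\pi/4}\,\zeta(y_*)+O(\lambda^{-3/2}).$$
The constants depend only on $c$, the length of the interval, and bounds on finitely many derivatives of $\Psi$ and $\zeta$.

### A.2 A change of variables

For $s\in\mathbb R$ and functions $F,G$, define
$$B[F,G](s,z)=\int(1,y)\,F(z-sy)\,G(y)\,dy\in\mathbb R^{1+d}.$$
Write $B=B[f,g]=(\rho_s,j_s)$ and $w_s=j_s/\rho_s$, with $w_s=0$ where $\rho_s=0$. Then $\rho_s$ is the density of $X_0+sX_1$, and $w_s(z)=\mathbb E[X_1\mid X_0+sX_1=z]$.

Set $t=s/(1+s)$ and $Z_s=(1+s)Y_t$ for $s\ge0$. Since $x+(1-t)v_t(x)=\mathbb E[X_1\mid X_t=x]$, equation (1) on $[0,1)$ is equivalent to
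$$\dot Z_s=w_s(Z_s).\tag{2}$$
If $Y$ is a realization, then $Z_s$ has density $\rho_s$, and we also call $Z$ a realization. The time $t=1/2$ corresponds to $s=1$.

## B Proof of Theorem 1

By decreasing the exponents, we may assume that $a+b=1/2$.

### B.1 One derivative for the density and the flux

Let $DB$ denote the derivative of $B$ in $(s,z)$.

**Lemma 1.** *The field $B$ is divergence-free on $\mathbb R^{1+d}$. For $\tau>0$,*
$$\int_{\tau\le|s|\le2\tau}\|DB(s,\cdot)\|_2\,ds\le C\,\omega(\tau),\qquad\omega(\tau)^2=\int|\hat f(\xi)|^2\frac{(\tau|\xi|)^2}{(1+\tau|\xi|)^{2-2a}}\,d\xi.\tag{3}$$
*If $a>0$, then $B\in W^{1,1}_{\rm loc}(\mathbb R^{1+d})$. If $a=0$, then $B\in W^{1,1}_{\rm loc}(\{s>0\})$ and*
$$\int_\delta^1\|DB(s,\cdot)\|_2\,ds=o(\log(1/\delta))\quad\text{as }\delta\to0.\tag{4}$$

*Proof.* Put $g_\gamma=y^\gamma g$. For $|\gamma|\le2$, let $B^\gamma(s,z)=\int f(z-sy)g_\gamma(y)\,dy$. Its Fourier transform in $z$ is $\hat f(\xi)\hat g_\gamma(s\xi)$. For $|\gamma|\le1$,
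$$\partial_sB^\gamma=-\operatorname{div}_z\int y\,f(z-sy)g_\gamma(y)\,dy$$
in distributions. The case $\gamma=0$ says that $B$ is divergence-free. The identity also reduces (3) to bounds on $\nabla_zB^\gamma$ for $|\gamma|\le2$.

The Sobolev embedding on a unit ball gives
$$|\hat g_\gamma(\xi)|^2\le C\sum_{|\gamma'|\le d}\int_{|\xi'-\xi|\le1}|\hat g_{\gamma+\gamma'}(\xi')|^2\,d\xi'.$$
Take $\xi=re$ for a unit vector $e$, multiply by $\langle r\rangle^{2b}$, and integrate in $r$. Each $\xi'$ is counted for a set of $r$ of length at most $2$, on which $\langle r\rangle\le C\langle\xi'\rangle$. By H$(a,b)$,
$$\sup_{|e|=1}\int_{\mathbb R}\langle r\rangle^{2b}|\hat g_\gamma(re)|^2\,dr<\infty.$$
Also, $\hat g_\gamma$ is bounded. Together these facts give
$$\int_{\tau\le|s|\le2\tau}|\hat g_\gamma(s\xi)|^2\,ds\le C\tau(1+\tau|\xi|)^{-1-2b}.$$
Since $1+2b=2-2a$, Plancherel's identity and Cauchy–Schwarz in $s$ prove (3).

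If $a>0$, then $\omega(\tau)\le C\tau^a\|f\|_{H^a}$, which is summable over dyadic $\tau\le1$. If $a=0$, then $\omega$ is bounded and $\omega(\tau)\to0$ as $\tau\to0$, by dominated convergence. Summing over dyadic intervals gives (4). ∎

### B.2 The present determines the future

**Lemma 2.** *Let $Z$ be a realization. Let $r\ge0$, with $r>0$ if $a=0$. Then $(Z_s)_{s\ge r}$ is almost surely a Borel function of $Z_r$.*

*Proof.* Let $G$ be a bounded random variable with $\mathbb E[G\mid Z_r]=0$. For $s>r$, let $u(s,z)$ be a bounded, jointly measurable version of $\mathbb E[G\mid Z_s=z]$. Set $u=0$ for $s\le r$. For $\zeta\in C_c^\infty(\mathbb R^{1+d})$,
$$\iint uB\cdot D\zeta=\mathbb E\Big[G\int_r^\infty\frac d{ds}\zeta(s,Z_s)\,ds\Big]=-\mathbb E[G\,\zeta(r,Z_r)]=0.$$
By Lemma 1 and (T2), $\operatorname{div}(u^2B)=0$. This holds on $\mathbb R^{1+d}$ if $a>0$, and on $\{s>0\}$ if $a=0$.

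Since $\int|B(s,z)|\,dz\le1+\mathbb E|X_1|$, we can test against spatial cutoffs that tend to $1$. It follows that $\int u^2\rho_s\,dz$ is constant for almost every $s$ in that domain. It vanishes for $s<r$, so $\mathbb E[G\mid Z_s]=0$ for almost every $s>r$. By continuity of the paths, $\mathbb E[G\phi(Z_s)]=0$ for every $s\ge r$ and every bounded continuous $\phi$.

Now take $G=\phi(Z_s)-\mathbb E[\phi(Z_s)\mid Z_r]$. Then $\mathbb EG^2=\mathbb E[G\phi(Z_s)]=0$. Countably many choices of $s$ and $\phi$ determine the path. ∎

### B.3 The endpoint $a=0$

**Lemma 3.** *If $a=0$, every realization $Z$ is almost surely a Borel function of $Z_0$.*

*Proof.* **Step 1: the initial speed is bounded.** Put $\Lambda=|\mathbb EX_1|+1$. Since $f\in L^2$, the Lebesgue differentiation theorem shows that for almost every $z_0$,
$$\int|f(z_0-sy)-f(z_0)|^2\langle y\rangle^{-2d-2}\,dy\to0\quad\text{as }s\to0.$$
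We have $\langle y\rangle^{d+2}g\in L^2$. By Cauchy–Schwarz,
$$B(s,z_0+sh)\to f(z_0)\,(1,\mathbb EX_1),$$
uniformly for $h$ in bounded sets. Suppose also that $f(z_0)>0$. Then, for each $K$, there is $s_K>0$ such that $|w_s(z)|\le\Lambda$ in the cone $|z-z_0|\le Ks$, $0<s\le s_K$. This applies almost surely to $z_0=Z_0$.

Because $\mathbb E|Z_s-Z_0|\le s\,\mathbb E|X_1|$, Fatou's lemma gives $\liminf_{s\to0}|Z_s-Z_0|/s<\infty$ almost surely. Choose $K$ larger than both this limit and $\Lambda$. The path lies inside the cone at arbitrarily small times. It cannot leave before $s_K$, since its speed there is less than $K$. Thus $|w_s(Z_s)|\le\Lambda$ on a random initial interval.

**Step 2: two copies coincide.** Let $Z'$ be a conditionally independent copy of $Z$ given $Z_0$. For $0<r<1$, let $E_r$ be the event that $|Z_0|\le1/r$ and that $|w_s(Z_s)|,|w_s(Z'_s)|\le\Lambda$ on $(0,r]$. By Step 1, $\mathbb P(E_r)\to1$ as $r\to0$.

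For almost every $s$, apply (T3) to $B(s,\cdot)$ and call the resulting function $\mathcal M_s$. For values at two points, the second marked by a prime,
$$w-w'=\frac{j-j'+w'(\rho'-\rho)}{\rho}.$$
Order the two points so that $\rho\ge\rho'$. On $E_r$, this gives
$$|w_s(Z_s)-w_s(Z_s')|\le(1+\Lambda)\,|Z_s-Z_s'|\Big(\frac{\mathcal M_s}{\rho_s}(Z_s)+\frac{\mathcal M_s}{\rho_s}(Z_s')\Big).$$
On $E_r$, both paths remain in a fixed ball up to time $r$. Both positions have density $\rho_s$. The expectation on $E_r$ of the last factor is therefore at most $C_r\|\mathcal M_s\|_2$.

Also, $|Z_\delta-Z_\delta'|\le2\Lambda\delta$ on $E_r$ for $\delta<r$. Integrating the derivative of $\log(1+|Z_s-Z_s'|/\delta)$ from $\delta$ to $r$ yields
$$\mathbb E\Big[\mathbf 1_{E_r}\log\Big(1+\frac{|Z_r-Z_r'|}{\delta}\Big)\Big]\le\log(1+2\Lambda)+C_r\int_\delta^r\|DB(s,\cdot)\|_2\,ds.$$
Divide by $\log(1/\delta)$ and use (4). We get $Z_r=Z_r'$ almost surely on $E_r$. By Lemma 2, the paths then agree after time $r$. Letting $r\to0$ gives $Z=Z'$ almost surely, so the conditional law of $Z$ given $Z_0$ is a point mass. ∎

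### B.4 Conclusion of the proof

A realization exists by (T1). By Lemmas 2 and 3 and continuity at $t=1$, every realization $Y$ is a function of $Y_0$.

An equal mixture of the laws of two realizations is again the law of a realization. It is therefore also a function of its starting point, which forces the two laws to agree.

Finally, $(Y_{1-t})$ is a realization for $(g,f)$, and this pair satisfies H$(b,a)$. Hence $Y_0=T^-(Y_1)$ for a Borel map $T^-$. ∎

## C Proof of Theorem 2

We work in $d=2$ until the last paragraph. By increasing the exponents slightly, we may assume that $a,b>0$.

### C.1 Construction

**Parameters.** Let $\kappa=(1/2-a-b)/3$, and fix a multiple $M$ of $4$ with $M\ge2/\kappa$. Define
$$\lambda_n=e^{(1+\kappa)^n},\qquad L_n=100^{3n+2},\qquad s_n=1+2^{-n},\qquad A_n=\frac{4^n}{\lambda_{n-1}},$$
$$\alpha_n=\lambda_n^{-a-\kappa},\qquad\beta_n=A_n\lambda_n^{1/2}/\alpha_n.$$
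Since $\lambda_{n-1}\ge\lambda_n^{1-\kappa}$, we have $\beta_n\le4^n\lambda_n^{-b-\kappa}$. We will repeatedly use that $\sum_nC^{n^2}\lambda_n^{-c}<\infty$ for all $C,c>0$.

Only indices $n\ge N$ are used, where $N$ is sufficiently large. All constants below are independent of $n$ and $N$.

**Background densities.** Fix a smooth radial function $0\le\chi_0\le1$ that equals $1$ on $\{|x|\le1\}$ and vanishes outside $\{|x|\le2\}$. Define probability densities
$$\bar f(x)\propto\sum_{l\ge0}2^{-l^2}\chi_0(x/100^{3l}),\qquad\bar g(y)\propto\sum_{l\ge0}2^{-l^2}\chi_0(y/100^{3l+1}).$$
They are strictly positive Schwartz functions. On the annulus
$$\mathcal A_n=\{L_n/10\le|x|\le10L_n\},$$
each is constant and at least $c\,2^{-(n+1)^2}$.

Let $\Omega=[1/2,2]\times\{|z|\le20\}$.

**Lemma 4.** *There are $c_*,p,q>0$ with $p+q=1$ such that, on $\Omega$,*
$$B[\bar f,\bar g](s,z)=\frac{c_*}{\sigma^2}\Big(1,\frac{\sigma'}{\sigma}z\Big),\qquad\sigma(s)=(p+qs^{-2})^{-1/2}.$$

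*Proof.* Consider a summand of $\bar f$ with scale $r$ and a summand of $\bar g$ with scale $r'$. One scale is at least $100$ times the other.

If $r\ge100r'$, then $|z-sy|\le20+4r'\le r$ on the support of the second summand. The first cutoff equals $1$ there, so the pair contributes a constant multiple of $(1,0)$.

If $r'\ge100r$, substitute $x=z-sy$. On the support of the first summand, $|y|\le2(20+2r)\le r'$. The pair therefore contributes a constant multiple of $s^{-2}(1,z/s)$.

Summing gives $c_*(p+qs^{-2},\,qs^{-3}z)$. This is the stated formula, because $\sigma'=qs^{-3}\sigma^3$. ∎

Note that $\sigma$ is increasing, $\sigma(1)=1$ and $\sigma(2)\le2$.

**Oscillations.** On $(0,\infty)$, put
$$\varphi(x)=p^{1/3}x^{2/3},\qquad\psi(y)=q^{1/3}y^{2/3}.$$
Choose $\chi\in C_c^\infty((0,\infty))$ equal to $1$ near all the numbers $p\sigma(s)^3r$ and $\sigma'(s)r$, for $s\in[1,2]$ and $r\in[1,4]$. Using $M$-th derivatives, define
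$$F_n=\lambda_n^{-M}\big(\chi\cos(\lambda_n\varphi)\big)^{(M)},\qquad G_n=\lambda_n^{-M}\big(\chi\cos(\lambda_n\psi)\big)^{(M)}.$$

Let $e_n$ alternate between the two coordinate vectors of $\mathbb R^2$. When discussing index $n$, write $x^\perp=x\cdot e_n$ and $x^\parallel=x\cdot e_{n+1}$. Fix a smooth probability density $\eta$ supported in $[-1,1]$, and set
$$f_n(x)=\alpha_nF_n(x^\parallel)\,\eta(x^\perp+s_nL_n),\qquad g_n(y)=\beta_nG_n(y^\parallel)\,\eta(y^\perp-L_n),$$
$$f=\bar f+\sum_{n\ge N}f_n,\qquad g=\bar g+\sum_{n\ge N}g_n.$$

**Proof of part 1.** The functions $f_n$ and $g_n$ are supported within a bounded distance of $-s_nL_ne_n$ and $L_ne_n$, respectively. In particular, they are supported in $\mathcal A_n$. Their integrals and first moments vanish, because $M\ge2$.

For large $N$, we have $|f_n|\le\bar f/2$ and $|g_n|\le\bar g/2$. The annuli are disjoint and the sums are locally finite. Hence $f$ and $g$ are positive $C^\infty$ probability densities.

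We have $\|f_n\|_{C^l}\le C_l\alpha_n\lambda_n^l$ for integers $l$. Interpolating between $l=0$ and $l=1$ gives
$$\|x^\gamma f_n\|_{H^a}+\|x^\gamma f_n\|_{C^a}\le C_\gamma L_n^{|\gamma|}\lambda_n^{-\kappa}.$$
The same bound holds for $g_n$, with exponent $b$ and an extra factor $4^n$. Both bounds are summable. ∎

### C.2 Regularity of the velocity

**Proof of part 2.** Define
$$J[F,G](t,x)=\int(1,h)\,F(x-th)\,G(x+(1-t)h)\,dh.$$
The first component of $J[f,g]$ is the density of $\mu_t$, and the others are that density times $v_t$. Since $f,g$ are positive, continuous and rapidly decaying, $J[f,g]$ is continuous and its first component is positive. Hence $v$ is continuous.

It remains to bound $\nabla_xJ[f,g]$ for $|x|\le r$ and $t$ away from $1/2$. Constants in this proof may depend on $r$. Expand $J[f,g]$ bilinearly. Each term is smooth on $[0,1]\times\mathbb R^2$, so we may discard finitely many terms. For $t<1$,
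$$J[F,G](t,x)=\frac1{(1-t)^2}\int\Big(1,\frac{y-x}{1-t}\Big)F\Big(\frac{x-ty}{1-t}\Big)G(y)\,dy.\tag{5}$$

*Terms $J[\bar f,g_m]$.* For $t\le3/4$, formula (5) bounds the gradient by $CL_m\beta_m$. For $t>3/4$ and large $m$, the argument of $\bar f$ has norm at least $1/(1-t)$. The decay of $\bar f$ and $\nabla\bar f$ absorbs the powers of $1/(1-t)$, so the same bound holds. It is summable in $m$.

*Terms $J[f_n,g_m]$ with $n<m$.* For large $m$, the location of the supports makes these terms vanish when $t\ge3/4$ and $|x|\le r$. For $t\le3/4$, integrate by parts $M$ times in (5), removing the derivatives in the definition of $G_m$. The gradient is at most
$$CL_m\lambda_m^{-M}\|f_n\|_{C^{M+1}}\le CL_m\lambda_{m-1}^{1-\kappa M}\le CL_m/\lambda_{m-1}.$$
This is summable over all pairs $n<m$.

*Terms $J[f_n,\bar g]$, and $J[f_n,g_m]$ with $n>m$.* Exchange the two densities and replace $t$ by $1-t$ in the preceding arguments.

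*Terms $J[f_n,g_n]$.* Such a term vanishes on $\{|x|\le r\}$ unless $|t-(1-t)s_n|\,L_n\le r+1$. Since $s_n\to1$, only finitely many are nonzero on a compact set that avoids $t=1/2$. ∎

### C.3 The flow is a sequence of shears

On $\Omega$, we have the exact identity
$$B=B[\bar f,\bar g]+\sum_{n\ge N}B[f_n,g_n].\tag{6}$$
Indeed, in $B[\bar f,g_n]$ and $B[f_n,\bar g]$ the background density is evaluated only in $\mathcal A_n$, where it is constant. These terms vanish because $f_n$ and $g_n$ have zero integral and zero first moments. For $n\ne m$, the support of $B[f_n,g_m]$ does not meet $\Omega$.

On $\Omega$, the term $B[f_n,g_n]$ vanishes unless $|s-s_n|\le23/L_n$. It therefore acts only in the interior of the window
$$I_n=[s_n-30/L_n,\;s_n+30/L_n].$$
These windows are disjoint, lie in $(1,2)$, and accumulate at $s=1$.

The next lemma explains the choice of $\varphi$ and $\psi$: in the dilating frame, the phase of the interference pattern does not depend on time.

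**Lemma 5.** *There is a smooth positive function $k$ on $[1,2]\times[1,4]$ such that, uniformly in $(s,r)$ on this set,*
$$K_n(s,r):=\int F_n(\sigma r-sy)G_n(y)\,dy=\lambda_n^{-1/2}k(s,r)\cos\big(\lambda_nr^{2/3}-\tfrac\pi4\big)+O(\lambda_n^{-3/2}),$$
$$\tilde K_n(s,r):=\int(y-\sigma'r)\,F_n(\sigma r-sy)G_n(y)\,dy=O(\lambda_n^{-3/2}).$$

*Proof.* Since $i^M=1$,
$$F_n=\operatorname{Re}\Big[e^{i\lambda_n\varphi}\Big(\chi\,(\varphi')^M+\sum_{l=1}^M\lambda_n^{-l}\chi_l\Big)\Big],$$
where the $\chi_l$ are fixed smooth functions supported in $\operatorname{supp}\chi$. There is a similar formula for $G_n$. Their product involves the two phases
$$\Psi_\pm(y)=\varphi(\sigma r-sy)\pm\psi(y).$$
Both arguments stay in a fixed compact subinterval of $(0,\infty)$. There $\Psi_-'\le-c$, so this phase contributes $O(\lambda_n^{-2})$ by (T4).

For the other phase, $\Psi_+''\le-c$. Put
$$y_*=\sigma'r=qs^{-3}\sigma^3r,\qquad x_*=\sigma r-sy_*=p\sigma^3r.$$
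Then $\varphi'(x_*)=\tfrac23\sigma^{-1}r^{-1/3}$ and $\psi'(y_*)=s\varphi'(x_*)$, so $\Psi_+'(y_*)=0$. The critical value is
$$\Psi_+(y_*)=(p+qs^{-2})\,\sigma^2r^{2/3}=r^{2/3}.$$
Now (T4) gives the first formula, with
$$k=\tfrac12\big(2\pi/|\Psi_+''(y_*)|\big)^{1/2}\big(\varphi'(x_*)\psi'(y_*)\big)^M.$$
In the second integral the amplitude vanishes at $y_*$, so the leading term is zero. ∎

For a solution $Z$ of (2), put $U_s=Z_s/\sigma(s)$. Let $V_n$ be the value of $U$ at the right endpoint of $I_n$. Let $V_\infty=\lim_nV_n$, which is the value of $U$ at $s=1$. Write $S=[1,4]^2$ and $Q=(2,3)^2$.

**Lemma 6.** *There are functions $c_n$ on $S$, with $c\le c_n\le C$ and $|\nabla c_n|\le C$, for which the following holds. Define*
$$R_n(u)=u+A_nc_n(u)\cos\big(\lambda_n(u^\parallel)^{2/3}-\tfrac\pi4\big)\,e_n.$$
*Every solution with $V_\infty\in Q$ has $U_s=V_\infty$ on $[1/2,1]$, has $U_s\in S$ on $[1,2]$, and satisfies*
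$$|V_n-R_n(V_{n+1})|\le CA_n^2\qquad(n\ge N).\tag{7}$$

*Proof.* Equation (2) becomes
$$\sigma\rho\,\dot U=j-\rho\,\sigma'U,$$
with $\rho$ and $j$ evaluated at $(s,\sigma U)$. By Lemma 4, the background contributes zero to the right side. By (6), $U$ is therefore stationary outside the windows as long as it stays in $S$. This proves the assertion on $[1/2,1]$.

For $s\in I_n$ and $r\in[1,4]$, define
$$H_n(s,r)=\int\eta\big(\sigma r-(s-s_n)L_n-sy\big)\,\eta(y)\,dy.$$
Define $\tilde H_n$ by inserting the factor $L_n+y-\sigma'r$ into this integral. Then
$$0\le H_n\le C,\qquad|\tilde H_n|+|\partial_r\tilde H_n|\le CL_n,\qquad\tilde H_n\ge\tfrac12L_nH_n.$$
For fixed $|y|\le1$, the argument of the first factor $\eta$ crosses all of $[-1,1]$ as $s$ runs through $I_n$. Its derivative in $s$ lies in $[-2L_n,-L_n/2]$. Hence $\int_{I_n}H_n\,ds\ge1/(2L_n)$.

For $s\in I_n$ and $U\in S$, identity (6) gives
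$$\rho=c_*\sigma^{-2}+\alpha_n\beta_nK_n(s,U^\parallel)H_n(s,U^\perp),$$
$$\sigma\rho\,\dot U^\parallel=\alpha_n\beta_n\tilde K_n(s,U^\parallel)H_n(s,U^\perp),\qquad\sigma\rho\,\dot U^\perp=\alpha_n\beta_nK_n(s,U^\parallel)\tilde H_n(s,U^\perp).$$
Recall that $\alpha_n\beta_n\lambda_n^{-1/2}=A_n$ and $1/\lambda_n\le A_n$. Lemma 5 yields $\rho=c_*\sigma^{-2}+O(A_n)$, and then
$$\dot U^\parallel=O(A_n/\lambda_n),\qquad\dot U^\perp=A_nm_n(s,U)\cos\big(\lambda_n(U^\parallel)^{2/3}-\tfrac\pi4\big)+O(L_nA_n^2),\tag{8}$$
where $m_n(s,u)=\sigma\,k(s,u^\parallel)\tilde H_n(s,u^\perp)/c_*$. We have $|m_n|+|\nabla_um_n|\le CL_n$. Put $c_n(u)=\int_{I_n}m_n(s,u)\,ds$. The bounds on $H_n$ and $\tilde H_n$ give the required bounds on $c_n$.

Since $|I_n|=60/L_n$, the path $U$ travels a distance at most $CA_n$ during $I_n$. For large $N$ these distances sum to less than $1$, so a path starting in $Q$ cannot leave $S$.

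At the left endpoint of $I_n$, we have $U=V_{n+1}$. During $I_n$, the position changes by $O(A_n)$. The phase in (8) also changes by only $O(A_n)$, because of the bound on $\dot U^\parallel$. Replacing $U$ by $V_{n+1}$ on the right side of (8) therefore costs $O(L_nA_n^2)$. Integration over $I_n$ proves (7). ∎

### C.4 The shears mix

Extend $c_n$ to $\mathbb R^2$ by composing it with the projection onto $S$. Extend $r^{2/3}$ from $[1,4]$ to a function $\Phi$ on $\mathbb R$ with $c\le\Phi'\le C$ and $|\Phi''|\le C$. This extends $R_n$ to $\mathbb R^2$. Define
$$h_N(u)=e^{i\lambda_{N-1}u\cdot e_N},\qquad h_{n+1}=h_n\circ R_n.$$
These functions have modulus one. For large $N$,
$$\operatorname{Lip}(R_n)\le1+CA_n\lambda_n\le5^n\lambda_n/\lambda_{n-1}.$$
Taking products gives
$$\operatorname{Lip}(h_n)\le5^{n^2}\lambda_{n-1}.\tag{9}$$

**Lemma 7.** *If $N$ is large enough, every continuous, compactly supported $\zeta:\mathbb R^2\to\mathbb C$ satisfies*
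$$\limsup_{n\to\infty}\Big|\int\zeta h_n\Big|\le\frac12\int|\zeta|.$$

*Proof.* Let $C_1=\max\{2,\,2\pi/\inf\Phi'\}$. We prove by induction that, for every $u$ and every bounded interval $I$,
$$\Big|\int_Ih_n(u+re_n)\,dr\Big|\le\varepsilon_n|I|+\frac{C_1}{\lambda_{n-1}},\tag{10}$$
with $\varepsilon_n\le1/2$. For $n=N$, this holds with $\varepsilon_N=0$.

Consider $h_{n+1}$ along a segment in direction $e_{n+1}$. Divide the segment into full periods of the phase $\vartheta=\lambda_n\Phi(u^\parallel)-\pi/4$ and one remainder. Every piece has length at most $C_1/\lambda_n$. The remainder thus contributes at most $C_1/\lambda_n$.

Take a full period starting at $u_0$, and let $\ell=A_nc_n(u_0)$. On this period,
$$h_{n+1}=h_n(u_0+\ell\cos\vartheta\;e_n)+O\big(\operatorname{Lip}(h_n)/\lambda_n\big).$$
The derivative of $\vartheta$ is constant on the period up to a relative error $O(1/\lambda_n)$. By (9), the mean of $h_{n+1}$ over the period is therefore
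$$\int_{-1}^1h_n(u_0+\ell x\,e_n)\,\varpi(x)\,dx+O\big(5^{n^2}\lambda_{n-1}^{-\kappa}\big),\qquad\varpi(x)=\frac1{\pi\sqrt{1-x^2}}.\tag{11}$$

For $\tau>0$, the set $\{\varpi>\tau\}$ consists of at most two intervals, of total length at most $C\tau^{-2}$. By (10) and $|h_n|=1$,
$$\Big|\int_{\{\varpi>\tau\}}h_n(u_0+\ell x\,e_n)\,dx\Big|\le\varepsilon_n\,|\{\varpi>\tau\}|+\min\Big\{\frac{2C_1}{\ell\lambda_{n-1}},\frac C{\tau^2}\Big\}.$$
Integrating in $\tau$ bounds the integral in (11) by $\varepsilon_n+C(\ell\lambda_{n-1})^{-1/2}$. Since $\ell\lambda_{n-1}\ge c\,4^n$, inequality (10) holds at $n+1$ with
$$\varepsilon_{n+1}=\varepsilon_n+C2^{-n}+C5^{n^2}\lambda_{n-1}^{-\kappa}.$$
For large $N$, the increments sum to at most $1/2$.

By Fubini's theorem, (10) gives $\limsup_n|\int_Ph_n|\le|P|/2$ for every axis-parallel square $P$. Approximating $\zeta$ in $L^1$ by step functions on disjoint squares completes the proof. ∎

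### C.5 Branching

**Proof of part 3.** Let $Y$ be a random solution of (1) with $Y_1\sim\nu$. By part 2, solutions are unique backward from $t=1$ on $(1/2,1]$. By continuity, $(Y_t)_{t\ge1/2}$ is then a fixed Borel function of $Y_1$. The same function describes the realization provided by (T1). Thus $Y_t\sim\mu_t$ for all $t\ge1/2$.

By (6) and Lemma 4, each $V_n$ and $V_\infty$ has the constant density $c_*$ on $S$. In particular, the event $E=\{V_\infty\in Q\}$ has probability $c_*>0$. On $E$, estimates (7) and (9) give
$$|h_n(V_n)-h_{n+1}(V_{n+1})|\le C\operatorname{Lip}(h_n)A_n^2\le C\,5^{n^2}16^n/\lambda_{n-1}.$$
This is summable. Hence $h_n(V_n)$ converges on $E$ to a random variable $W$ with $|W|=1$. Set $W=0$ outside $E$. Both $W$ and $V_\infty$ are functions of $Y_1$.

For $\zeta\in C_c(Q;\mathbb C)$, dominated convergence and Lemma 7 give
$$\big|\mathbb E[\zeta(V_\infty)W]\big|=\lim_n\big|\mathbb E[\zeta(V_n)h_n(V_n)]\big|=c_*\lim_n\Big|\int\zeta h_n\Big|\le\tfrac12\,\mathbb E|\zeta(V_\infty)|.$$
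By duality,
$$\big|\mathbb E[W\mid V_\infty]\big|\le\tfrac12\quad\text{almost surely on }E.\tag{12}$$

On $E$, Lemma 6 shows that $V_\infty$ determines $Z$ at $s=1/2$, that is, $Y$ at $t=1/3$. By part 2, it then determines $Y_0$. If $Y_1$ were a function of $Y_0$, then $W$ would be a function of $V_\infty$. Since $|W|=1$ on $E$, this contradicts (12).

**Higher dimensions.** For $d>2$, multiply both planar densities by the standard Gaussian density in the remaining coordinates $x''$. Part 1 is preserved. The velocity splits into the planar field and a linear field in $x''$, which gives part 2. The linear field has solutions $Y_t''=(t^2+(1-t)^2)^{1/2}Y_0''$. Hence $Y_0''=Y_1''$, and this vector is independent of $(W,V_\infty)$. Inequality (12) thus remains true after also conditioning on $Y_0''$, and the same contradiction proves part 3. ∎

## D Proof of Corollary 2

Let $Y^k$ be the realization for $(f_k,g_k)$, with marginals $\mu_t^k$ and velocity $v^k$. The quantities $\mathbb E|Y_0^k|^2$ and $\mathbb E\int_0^1|\dot Y_t^k|^2dt$ are bounded in $k$. The path laws are therefore tight in $C([0,1];\mathbb R^d)$.

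We first show that every limit $Y$ in law is a realization for $(f,g)$. The measures $(1,y-x)f_k(x)g_k(y)\,dx\,dy$ converge in total variation. Consequently $(\mu_t^k,v_t^k\mu_t^k)\to(\mu_t,v_t\mu_t)$ in total variation, uniformly in $t$. In particular, $Y_t\sim\mu_t$.

For a continuous, compactly supported vector field $\tilde v$, lower semicontinuity gives
$$\mathbb E\Big|Y_t-Y_0-\int_0^t\tilde v_r(Y_r)\,dr\Big|\le\lim_k\int_0^1\!\!\int|v_r^k-\tilde v_r|\,d\mu_r^k\,dr=\int_0^1\!\!\int|v_r-\tilde v_r|\,d\mu_r\,dr.$$
Letting $\tilde v\to v$ in $L^1(\mu_r\,dr)$ shows that $Y$ solves (1).

Under Theorem 1, the limit law is unique. Since $f_k\to f$ in $L^1$, it follows that $(\mathrm{Id},T_k)_\#\mu\to(\mathrm{Id},T)_\#\mu$ weakly. Test against $(x,y)\mapsto\min\{1,|y-\tilde T(x)|\}$, where the continuous map $\tilde T$ approximates $T$ in $\mu$-probability. This gives $T_k\to T$ in $\mu$-probability.

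For a pair from Theorem 2, suppose that a subsequence of $(T_k)$ converges in $\mu$-probability to a map $T$. A further subsequence of $(Y^k)$ then converges in law to a realization with $Y_1=T(Y_0)$. This contradicts part 3 of Theorem 2. ∎
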